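# RECONSTRUCTING POLYNOMIALS FROM HIGHLY NOISY QUERIES: A PROOF BY ONE INDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given oracle access to a function $f:F^n\to F$ over a finite field $F$, one wants to list the degree $d$ polynomials that agree with $f$ on at least a $\delta$ fraction of its domain. Goldreich, Rubinfeld and Sudan showed that, for each fixed $d$, this takes time polynomial in $n/\delta$ once $\delta=\Omega(\sqrt{d/|F|})$. With a second algorithm they handled $d=1$ for every $\delta>1/|F|$. We obtain both theorems from one short recursion, with exponent $O(d)$ in the running time. The recursion fixes a variable at random, recovers the restricted polynomial, subtracts it from the oracle, and divides by a linear factor. A single induction shows that a polynomial is found with probability at least the amount by which its agreement exceeds a threshold. The proof needs no univariate decoder, self-corrector, interpolation, change of coordinates, or pairwise independent sampling.

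**Key words.** Polynomial reconstruction, list decoding, Reed–Muller codes.

**AMS subject classifications.** 68Q32, 68W20, 94B35

## 1. Introduction

This paper concerns the following problem over the field $F=\mathrm{GF}(q)$.

**Given:** An oracle for a function $f:F^n\to F$, a degree bound $d\ge1$, and a number $\delta\in(0,1]$.

**Output:** The coefficients of every polynomial of total degree at most $d$ that equals $f$ on at least a $\delta$ fraction of $F^n$.

Nothing is assumed about $f$, and $\delta$ may be close to zero. There may therefore be several solutions, each contradicted by nearly all of the oracle's answers.

The main theorem of Goldreich, Rubinfeld and Sudan [5, Theorem 3.12] solves the problem for $q\ge 3$ and $\delta\ge\max\{(d+1)/q,\,2e\sqrt{d/q}\}$. With probability at least $1-2^{-k}$, their algorithm lists every solution and no polynomial of agreement below $\delta/2$, in time $(knd/\delta)^{O(d^4)}$. Their introduction announces the sharper bound $(n/\delta)^{O(d)}$. A companion result [5, Theorem 2.1] treats $d=1$ and $\delta=1/q+\epsilon$ in time $\mathrm{poly}(kn/\epsilon)$, and excludes agreement below $1/q+\epsilon/4$. Our aim is a simple proof of all of these statements.

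### 1.1. Our Results

Define the Johnson threshold
$$J(d,q)=\frac{1+\sqrt{(d-1)(q-1)}}{q}.$$
Then $J(1,q)=1/q$, and $J(d,q)\le\sqrt{d/q}$ by the Cauchy–Schwarz inequality. For $d\le(q+3)/4$ and $\delta\ge J(d,q)+\epsilon$, we solve the problem in time $k^2(2n/\epsilon)^{O(d)}$ with error probability $2^{-k}$ (Theorem 3.4). The theorems of [5] follow from two special cases:

- For $\delta\ge2\sqrt{d/q}$, the running time is $k^2(2n/\delta)^{O(d)}$.
- For $d=1$, every $q$, and $\delta=1/q+\epsilon$, the running time is $k^2\,\mathrm{poly}(n/\epsilon)$.

As in [5], the bounds do not depend on $q$. The only outside facts we use are the inequalities of Cauchy–Schwarz, Chebyshev and Hoeffding.

### 1.2. A Coding Theory Perspective

The problem above is list decoding of the Reed–Muller code, with the received word supplied as an oracle. The distance of this code follows from a dichotomy: a nonzero polynomial either stays nonzero under every substitution $x_n=a$, or is divisible by some $x_n-a$. The first case removes a variable and the second lowers the degree. Our decoder performs the same two operations, one after the other.

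### 1.3. Related Previous Work

**The original proof:** Building candidates one variable at a time and screening them by sampling goes back to Goldreich and Levin [4] (see also [11]). We take this plan from [5]. We also take from there the use of a Johnson bound to keep lists short, and the idea of subtracting a known restriction to lower the degree. Our identity (2.1), with $a=0$, is in their footnote 7. Random restrictions appear in their linear algorithm and in their conference version.

For $d>1$, the algorithm of [5] decodes on parallel slices and interpolates between the resulting lists. All these slices must retain enough agreement simultaneously. This is arranged by a random affine change of coordinates, a pairwise independence argument, and a separate decoder for at most four variables.

**Decoding along lines:** The simplest earlier proof known to us for general $d$ is that of Sudan, Trevisan and Vadhan [14]. A recent account of the method is in [10, Section 7]. To solve the present problem by that route, one does the following:

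1. List decode univariate polynomials, as in [13].
2. Show, by pairwise independence, that a random line inherits the agreement.
3. Show, by a list-size bound, that the value at an advice point usually selects the right polynomial on the line.
4. Fix the advice, and repair the remaining errors with a local corrector.
5. Interpolate the corrected oracles and test the results.

When time exponential in $d$ is allowed, the first step can be done by sampling and interpolation, but the others remain. Of all these ingredients, our proof retains only the list-size bound and testing. It also covers $d=1$ near agreement $1/q$, which the theorem of [14] does not. On the other hand, [14] gives implicit reconstruction in time polynomial in $d$, which neither [5] nor this paper does.

**Other recursive decoders:** Dumer and Shabunov [3] decode binary Reed–Muller codes from random noise by recursing on the number of variables and the degree, keeping a fixed number of best candidates. We truncate our lists in the same way. Gopalan, Klivans and Zuckerman [6] list decode the binary codes from adversarial noise. Extension and pruning are also used for group homomorphisms by Dinur, Grigorescu, Kopparty and Sudan [2]. The view of a decoder as an algorithmic form of the distance lemma is stressed by Kim and Kopparty [9]. In one variable, subtracting a value and dividing by $x-a$ is the familiar way to shorten a Reed–Solomon code.

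To our knowledge, the new element here is the combination of two things. We divide the oracle on its whole domain, so that one problem of lower degree replaces all the slices. We then use an induction hypothesis that is linear in the agreement, so that no restriction needs to be typical.

### 1.4. Rest of this paper

Section 2 explains the idea. Section 3 gives the algorithm and its analysis, using a list-size bound. Section 4 proves that bound.

**Notations:** Let $\mathcal P_{m,j}$ be the set of polynomials over $F$ in $x_1,\dots,x_m$ of total degree at most $j$. For functions on a common finite domain, let $\mathrm{agr}(f,g)=\Pr_x[f(x)=g(x)]$, with $x$ uniform. For a function or polynomial $f$ in $m$ variables, $f|_a$ is the result of setting $x_m=a$. The set $F^0$ is a single point. We use the cost model of [5], in which a field operation, a random field element and an oracle call each cost one step.

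## 2. Motivation to the algorithm

Let $p\in\mathcal P_{m,j}$ with $m,j\ge1$, and let $a\in F$. For $i\geq 1$, the polynomial $x_m^i-a^i$ is $x_m-a$ times a polynomial of degree $i-1$. Applying this to each monomial of $p$ gives
$$p=p|_a+(x_m-a)\,h\qquad\text{for some }h\in\mathcal P_{m,j-1}.\tag{2.1}$$
We will find $p|_a$ first and $h$ second.

### 2.1. Linear polynomials

When $j=1$, the quotient $h$ is a constant. Suppose we know $g=p|_a$. Any point $x$ with $f(x)=p(x)$ and $x_m\ne a$ reveals this constant, as the value of
$$f_{a,g}(x)=\begin{cases}\dfrac{f(x)-g(x_1,\dots,x_{m-1})}{x_m-a}&\text{if }x_m\ne a,\\[2mm] 0&\text{if }x_m=a.\end{cases}\tag{2.2}$$
If $\mathrm{agr}(f,p)\ge1/q+\epsilon$, a random point is of this kind with probability at least $\epsilon$.

### 2.2. Higher degree

In any degree, if $g=p|_a$ then $f_{a,g}(x)=h(x)$ whenever $f(x)=p(x)$ and $x_m\ne a$. Hence
$$\mathrm{agr}(f_{a,g},h)\ \ge\ \mathrm{agr}(f,p)-\frac1q\qquad\text{for every }a.\tag{2.3}$$
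So finding $h$ is a reconstruction problem of degree $j-1$, in which the quantity "agreement minus degree over $q$" is no smaller than before. We can repeat this step until it almost surely succeeds, because such repetitions are nested only $d$ deep.

Finding $p|_a$ is a reconstruction problem in $m-1$ variables, and
$$\mathbf E_{a}\big[\mathrm{agr}(f|_a,p|_a)\big]=\mathrm{agr}(f,p).\tag{2.4}$$
Repetitions of this step would be nested $n$ deep, so we try only one value of $a$. That value may be bad. However, by (2.4), a lower bound on the success probability that is *linear* in the agreement survives averaging over $a$. We will prove a bound of this kind.

## 3. Algorithm for degree $d$ polynomials

Fix $n\ge1$, $1\le d\le(q+3)/4$ and $0<\epsilon\le1$. The following parameters stay the same in all recursive calls:
$$L=\Big\lceil\frac4{\epsilon^2}\Big\rceil,\qquad \eta=\frac{\epsilon}{4n+2},\qquad R=\Big\lceil\frac2{\eta^2}\Big\rceil,\qquad t=\Big\lceil\frac{2RL^2}{\eta^3}\Big\rceil .$$
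The analysis also uses $\beta=J(d,q)-d/q+\epsilon/2$. Proposition 4.3 shows that $\beta>0$ and establishes the following list-size bound.

**(P0)** For $m\ge1$, $1\le j\le d$ and any $f:F^m\to F$, at most $L$ polynomials in $\mathcal P_{m,j}$ have agreement at least $j/q+\beta$ with $f$.

All random choices below are uniform and independent.

### 3.1. The subroutine

**Prune**$(f,\mathcal C)$ takes an oracle $f:F^m\to F$ and a set $\mathcal C$ of polynomials. It draws $t$ points of $F^m$ and scores each member of $\mathcal C$ by the fraction of these points at which it equals $f$. It returns the $L$ members of highest score, breaking ties arbitrarily, or all of $\mathcal C$ if $|\mathcal C|\le L$.

**Proposition 3.1.** *Let $m\ge1$, $1\le j\le d$, and $\mathcal C\subseteq\mathcal P_{m,j}$ with $|\mathcal C|\le RL^2$. If $p\in\mathcal C$ and $\mathrm{agr}(f,p)\ge j/q+\beta+\eta$, then* Prune$(f,\mathcal C)$ *discards $p$ with probability at most $\eta/2$.*

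*Proof.* Each score has variance at most $1/(4t)$. By Chebyshev's inequality and a union bound, all scores are within $\eta/2$ of the true agreements, except with probability at most $RL^2/(t\eta^2)\le\eta/2$. When they are, every candidate that scores at least as high as $p$ has agreement at least $j/q+\beta$. By (P0) there are at most $L$ such candidates, counting $p$ itself. So $p$ is kept. □

### 3.2. The main routine

Figure 3.1 gives the recursion. It takes an oracle $f:F^m\to F$, with $0\le m\le n$ and $0\le j\le d$. It always returns at most $L$ members of $\mathcal P_{m,j}$, so the set $\mathcal C$ in Step 3 has size at most $RL^2$.

> **Find**$(f,m,j)$
>
> If $m=0$ or $j=0$, pick $x\in F^m$ at random and return the single constant polynomial $f(x)$. Otherwise:
>
> 1. *Restrict.* Pick $a\in F$ at random, and let $\mathcal G\leftarrow$ Find$(f|_a,\,m-1,\,j)$.
> 2. *Divide.* Start with $\mathcal C=\emptyset$. For each $g\in\mathcal G$, run Find$(f_{a,g},\,m,\,j-1)$ a total of $R$ times. For each $h$ returned, put $g+(x_m-a)h$ into $\mathcal C$.
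> 3. *Prune.* Return Prune$(f,\mathcal C)$.

FIG. 3.1. *The recursion. The oracle $f_{a,g}$ is defined in (2.2).*

### 3.3. Correctness of Find

For $f:F^m\to F$ and $p\in\mathcal P_{m,j}$, define the *margin*
$$\mu_{m,j}(f,p)=\mathrm{agr}(f,p)-\frac jq-\beta-2m\eta .$$

**Lemma 3.2.** *If $\mu=\mu_{m,j}(f,p)$ is at least $\eta$, then the output of* Find$(f,m,j)$ *contains $p$ with probability at least $\mu$.*

*Proof.* We use induction on $m+j$. Note that the statement implies the lower bound $\mu-\eta$ on this probability for *every* value of the margin, since $\mu-\eta$ is negative when the hypothesis fails.

If $m=0$ or $j=0$, then $p$ is a constant, and it is returned with probability $\mathrm{agr}(f,p)\ge\mu$. Otherwise we follow $p$ through the three steps.

*Restrict.* Apply the induction hypothesis, in the form just noted, to each value of $a$. By (2.4),
$$\Pr\big[\,p|_a\in\mathcal G\,\big]\ \ge\ \mathbf E_a\big[\mu_{m-1,j}(f|_a,p|_a)\big]-\eta\ =\ (\mu+2\eta)-\eta\ =\ \mu+\eta .$$

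*Divide.* Condition on any $a$ and $\mathcal G$ such that $g=p|_a$ lies in $\mathcal G$, and let $h$ be as in (2.1). By (2.3),
$$\mu_{m,j-1}(f_{a,g},h)\ \ge\ \mu\ \ge\ \eta .$$
By induction, each of the $R$ independent runs for this $g$ returns $h$ with probability at least $\eta$. So $p=g+(x_m-a)h$ fails to enter $\mathcal C$ with probability at most $(1-\eta)^R\le1/(\eta R)\le\eta/2$.

*Prune.* Condition on any $\mathcal C$ that contains $p$. Since $\mu\ge\eta$, Proposition 3.1 applies, and $p$ is discarded with probability at most $\eta/2$.

Altogether, $p$ is returned with probability at least $(\mu+\eta)-\eta/2-\eta/2=\mu$. □

### 3.4. Analysis of the running time

**Lemma 3.3.** Find$(f,n,d)$ *always halts within $(2n/\epsilon)^{O(d)}$ steps.*

*Proof.* Let $N_j$ be the largest possible number of calls in an execution of Find with degree $j$ and at most $n$ variables. Then $N_0=1$. For $j\geq1$, the calls of degree $j$ form a chain of length at most $n+1$. Each of them but the last starts at most $RL$ executions of degree $j-1$. Hence $N_j\le n+1+nRL\,N_{j-1}$, and so $N_d\le(3nRL)^d$.

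Apart from its recursive calls, a call forms, evaluates and sorts at most $RL^2$ polynomials, each with at most $(n+1)^d$ coefficients. It also makes at most $t$ queries to its oracle. That oracle comes from the input by at most $n$ restrictions and $d$ divisions. So a query needs at most one call to the input oracle and $d$ evaluations of known polynomials. The work per call is thus polynomial in $(n+1)^d$, $R$, $L$ and $t$, and the last three are polynomial in $2n/\epsilon$. □

It remains to amplify the success probability and remove poor candidates. We use Hoeffding's inequality [8]: the average of $s$ independent $\{0,1\}$-valued random variables differs from its expectation by more than $\lambda$ with probability at most $2e^{-2s\lambda^2}$.

**Theorem 3.4.** *Let $n,k\ge1$, $1\le d\le(q+3)/4$, $0<\epsilon\le1$ and $\delta\ge J(d,q)+\epsilon$. There is a randomized algorithm that, given an oracle for $f:F^n\to F$, runs in time $k^2(2n/\epsilon)^{O(d)}$ and outputs a list of members of $\mathcal P_{n,d}$. With probability at least $1-2^{-k}$, both of the following hold:*

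1. *Every $p\in\mathcal P_{n,d}$ with $\mathrm{agr}(f,p)\ge\delta$ is on the list.*
2. *Every $p$ on the list has $\mathrm{agr}(f,p)\ge\delta-\epsilon/2$.*

*Proof.* Run Find$(f,n,d)$ independently $K=\lceil\eta^{-1}\ln(2^{k+1}L)\rceil$ times, and let $\mathcal U$ be the union of the outputs. A polynomial with agreement at least $\delta$ has margin at least $\epsilon/2-2n\eta=\eta$. By (P0) there are at most $L$ such polynomials. By Lemma 3.2, the probability that $\mathcal U$ misses one of them is at most $Le^{-\eta K}\le2^{-k-1}$.

Now draw $s=\lceil8\epsilon^{-2}\ln(2^{k+2}KL)\rceil$ new points. Output the members of $\mathcal U$ that equal $f$ on at least a $\delta-\epsilon/4$ fraction of them. Since $|\mathcal U|\le KL$, all these estimates are accurate to within $\epsilon/4$, except with probability at most $2KLe^{-s\epsilon^2/8}\le2^{-k-1}$. This gives both properties.

The time bound follows from Lemma 3.3, since $K$ and $s$ are each at most $k\,(2n/\epsilon)^{O(1)}$. □

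**Corollary 3.5** (containing Theorems 3.12 and 2.1 of [5]). *In each of the following cases, all polynomials in $\mathcal P_{n,d}$ of agreement at least $\delta$ can be listed, with total error probability at most $2^{-k}$.*

1. *If $2\sqrt{d/q}\le\delta\le1$, the time is $k^2(2n/\delta)^{O(d)}$, and every listed polynomial has agreement at least $3\delta/4$.*
2. *If $d=1$ and $\delta=1/q+\epsilon\le1$ with $\epsilon>0$, the time is $k^2(2n/\epsilon)^{O(1)}$, and every listed polynomial has agreement at least $1/q+\epsilon/2$.*

*Proof.* In the first case the hypothesis forces $d\le q/4$, and $J(d,q)\le\sqrt{d/q}\le\delta/2$. Apply the theorem with $\epsilon=\delta/2$. In the second case the theorem applies directly, because $J(1,q)=1/q$ and $1\le(q+3)/4$ for every $q$. If only homogeneous linear polynomials are wanted, discard the others. □

**Remarks:**

1. The condition $d\le(q+3)/4$ is used only in Proposition 4.3. For any $d<q$, property (P0) holds with $\beta=1/4+\epsilon/2$, as shown at the end of Section 4. So the same proof gives the conclusion of Theorem 3.4 for all $d<q$ when $\delta\ge d/q+1/4+\epsilon$.
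2. A remark after Theorem 3.12 of [5] lowers the threshold to any constant factor above $e^{\gamma}\sqrt\gamma$, where $\gamma=d/q$. That range is covered too. For $\gamma\le1/4$, use Theorem 3.4 and $J(d,q)\le\sqrt\gamma$. For $\gamma>1/4$, use the first remark and $e^\gamma\sqrt\gamma\ge(1+\gamma)\sqrt\gamma\ge2\gamma>\gamma+1/4$.

## 4. Counting

This section proves (P0). Both lemmas are standard, and we include their proofs to keep the paper self-contained.

### 4.1. A bound for general codes

The following is a form of the $q$-ary Johnson bound (compare [5, Theorem 4.2]). We give the known geometric argument (see [7]).

**Lemma 4.1.** *Let $\gamma\ge1/q$, $\zeta>0$ and $\rho=\sqrt{(1-1/q)(\gamma-1/q)}$. Let $f,c_1,\dots,c_M$ be functions from a nonempty finite set $X$ to $F$. Suppose that $\mathrm{agr}(c_i,c_{i'})\le\gamma$ for all $i\ne i'$, and that $\mathrm{agr}(f,c_i)\ge1/q+\rho+\zeta$ for all $i$. Then $M\le1/\zeta^2$.*

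*Proof.* Assume $M\geq 1$. To each $g:X\to F$ associate the vector $u_g\in\mathbb R^{X\times F}$ given by
$$u_g(x,y)=|X|^{-1/2}\big(\mathbf 1[g(x)=y]-1/q\big).$$
Expanding the product gives $\langle u_g,u_h\rangle=\mathrm{agr}(g,h)-1/q$. Let $w$ be the average of $u_{c_1},\dots,u_{c_M}$. Then $\langle u_f,w\rangle\ge\rho+\zeta$. Separating the diagonal terms from the others gives $\|w\|^2\le1/M+\gamma-1/q$. By Cauchy–Schwarz,
$$\rho^2+\zeta^2\ \le\ \langle u_f,w\rangle^2\ \le\ \Big(1-\frac1q\Big)\Big(\frac1M+\gamma-\frac1q\Big)\ \le\ \frac1M+\rho^2 .\qquad\square$$

### 4.2. The case of polynomials

**Lemma 4.2** ([1, 12, 15]). *A nonzero $p\in\mathcal P_{m,j}$ vanishes on at most a $j/q$ fraction of $F^m$.*

*Proof.* We use induction on $m+j$. If $m=0$ or $j=0$, then $p$ is a nonzero constant. If every $p|_a$ is a nonzero polynomial, average the induction hypothesis over $a$. In the remaining case, (2.1) gives $p=(x_m-a)h$ for some $a$ and some nonzero $h\in\mathcal P_{m,j-1}$. Then $p$ vanishes on at most a $1/q+(j-1)/q$ fraction of the points. □

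**Proposition 4.3.** *With the parameters of Section 3, $\beta>0$ and* (P0) *holds.*

*Proof.* Let $1\le j\le d$. By Lemma 4.2, distinct members of $\mathcal P_{m,j}$ have agreement at most $j/q$. Apply Lemma 4.1 with $\gamma=j/q$ and $\zeta=\epsilon/2$. It shows that at most $4/\epsilon^2\le L$ of them have agreement at least $J(j,q)+\epsilon/2$ with $f$.

It remains to compare this threshold with $j/q+\beta$. We have
$$J(j,q)-\frac jq=\frac{\varphi(j-1)}q,\qquad\text{where }\varphi(u)=\sqrt{u(q-1)}-u .$$
The function $\varphi$ vanishes at $0$ and increases on $[0,(q-1)/4]$, an interval that contains $d-1$. Therefore $\beta\ge J(j,q)-j/q+\epsilon/2>0$, as required. □

Finally, the maximum of $\varphi$ over all $u\ge0$ is $(q-1)/4$. So $J(j,q)\le j/q+1/4$ for every $j\geq 1$, which justifies the choice of $\beta$ in Remark 1 of Section 3.4.
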